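\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\eps}{\varepsilon}

\title{\bf\Large Combinatorial Multi-armed Bandits:\\ Arm Selection with an Optimal Number of Reward Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies combinatorial semi-bandits in which a learner selects up to $K$ of $m$ arms and has only black-box access to a separable, $B$-Lipschitz reward function. Mukherjee et al.\ obtain regret of order $m\log K\log T/\Delta$ in this model, where $\Delta$ is the minimum gap. Their algorithm runs group tests in every round and needs prior information on $\Delta$, and their bound has an additive term exponential in $K$. We give an algorithm that knows neither $\Delta$ nor $T$ and makes at most one evaluation per round. Its expected \emph{total} number of evaluations is $O(m\log\log T)$. If the optimal super-arm is unique, the total is $O(m(K+\log\log(B/\Delta)))$ over an infinite horizon. The coefficient of $\log T$ in its regret bound is arbitrarily close to $\sum_jB^2/(2\Delta_j)$, which is the best possible in terms of the arm gaps $\Delta_j$, and the additive term is polynomial. We also prove matching lower bounds for both evaluation counts. They hold for randomized learners that adaptively evaluate arbitrary pools of arms.
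\end{abstract}

\section{Introduction}

In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback, a learner repeatedly plays a set of base arms, called a super-arm, and observes the outcome of each arm in it~\cite{chen,kveton}. The expected reward of a super-arm is a possibly nonlinear function of the unknown means of its arms. For independent arms, combinatorial Thompson sampling has regret of order $m\log T/\Delta$, up to factors logarithmic in the super-arm size $K$~\cite{wang,perrault}.

\paragraph{Oracle complexity.} These guarantees rely on maximizing the reward function in every round. If that function is a simulator or a trained model, the natural measure of cost is the number of times it is evaluated. The learner then has two things to learn. Playing arms tells it where the mean vector is, and evaluations tell it what the reward function looks like there. An evaluation made at a crude estimate may have to be repeated once the estimate improves.

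\paragraph{Group testing.} Mukherjee, Ubaru, Murugesan, Shanmugam and Tajer~\cite{source} study this cost for separable rewards. They observe that $m$ evaluations on single arms give an exact oracle, which they call $\mathrm{Oracle}_+$. Their GT+QTS algorithm evaluates random pools of arms instead. In round $t$ it uses a number of pools proportional to $\log(mt)/(\Delta^2q(t)^2)$, where $q(t)$ is the probability that a pool has a non-repeated quantized score. The total thus grows at least as $T\log T$. Their main theorem~\cite[Theorem~1]{source} bounds the regret with a coefficient of $\log T$ that is at least $(2\log K+6)\sum_jB^2/\Delta_j$, and with an additive term exponential in $K$. The theorem requires the distribution of the minimum gap to be known, and it holds with a prescribed probability over the instance.

\paragraph{Contributions.} We improve this theorem in three respects.
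\begin{itemize}
\item \emph{Evaluations.} Our algorithm makes $O(m\log\log T)$ expected evaluations in $T$ rounds. With a unique optimum it makes $O(m(K+\log\log(B/\Delta)))$ in all.
\item \emph{Regret.} The factor $2\log K+6$ is replaced by a factor arbitrarily close to $1/2$, which is optimal, and the exponential term is replaced by a polynomial one.
\item \emph{Assumptions.} The bound holds on every instance. It needs no information on the gap, no bound on the reward, no monotonicity and no independence across arms.
\end{itemize}
We then show that both evaluation counts are optimal up to constant factors in the worst case, for $K\le m/2$. In particular, no form of pooling makes the total sublinear in $m$, even when $K$, the gap and the reward range are constants.

\paragraph{Related works.} The closest work is~\cite{source}, from which we take the model and the idea of ranking arms by their singleton rewards. Other work on oracle efficiency uses different oracles. Kim, Vojnovi\'c and Oh~\cite{kim} obtain gap-free regret $\widetilde O(\sqrt T)$ with $O(m\log\log T)$ calls to an oracle that solves an entire optimization problem in each call. For linear rewards on a matroid, Delage and Gaudel~\cite{delage} explore single swaps around a leader and query the matroid in $O(\log\log T)$ rounds. In the same setting, Nguyen and Dam~\cite{nguyen} attain the instance-optimal regret coefficient with $O(m^2\log(K+1))$ expected independence queries, and they prove a query lower bound. Their algorithm stores a certificate made of swaps, tests it, and rebuilds it after a rejection. Ours follows the same outline. In these two matroid papers the reward function is known, so a known cardinality constraint requires no queries at all. Here the function is unknown, and it need not be monotone in the means.

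Doubly logarithmic schedules come from bandits with few switches or batches~\cite{cesa,perchet,gao}, and checking a commitment statistically appears in~\cite{jin}. Ren, Jin and Xu~\cite{ren} give a horizon-free bound of $O(\log(1/\Delta))$ expected batches for linear bandits. Our rule of updating only the arms that currently rank highest is in the spirit of lazy evaluation~\cite{minoux}. Our lower bound hides exact values behind noise at widely separated scales, an idea used for ordinal problems in~\cite{gravin}.

\section{Combinatorial Bandits}

\textbf{Setting.} There are $m$ arms, and the permissible super-arms are $\mathcal I=\{S\subseteq[m]:|S|\le K\}$ with $1\le K<m$. The outcome vectors $X(t)\in[0,1]^m$ are i.i.d.\ over rounds with unknown mean $\mu$. In round $t$ the learner plays $S(t)\in\mathcal I$ and earns expected reward $r(S(t);\mu)$. Its feedback is $(X_i(t))_{i\in S(t)}$ and nothing else, which is also all that GT+QTS uses. The function $r$ is unknown. An \emph{evaluation} returns $r(S;\theta)$ for a set $S$ and a vector $\theta\in[0,1]^m$ of the learner's choice. We write $N(T)$ for the number of evaluations made before the play of round $T$, and $N(\infty)$ for its limit.

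Let $\Delta(S)=\max_{S'\in\mathcal I}r(S';\mu)-r(S;\mu)$. Let $\Dmin$ and $\Dmax$ be the smallest and largest positive values of $\Delta$ on $\mathcal I$. The regret is $\Reg(T)=\sum_{t\le T}\E[\Delta(S(t))]$. Let $\mathcal N$ be the set of arms that are missing from at least one optimal super-arm, and set
\[
\Delta_j=\min\{\Delta(S):j\in S\in\mathcal I,\ \Delta(S)>0\},\qquad \min\emptyset=\infty .
\]
We abbreviate $(S\setminus\{s\})\cup\{j\}$ to $S-s+j$ and call it a \emph{swap} of $S$ when $s\in S$ and $j\notin S$. The word ``optimal'' refers to $\mu$ unless another vector is named.

\paragraph{Assumptions.} The algorithm needs two assumptions.

\begin{assumption}[Lipschitz continuity]\label{as:lip}
For a known $B>0$, we have $|r(S;\theta)-r(S;\theta')|\le B\sum_{i\in S}|\theta_i-\theta'_i|$ for all $S,\theta,\theta'$.
\end{assumption}

In particular, $r(\{i\};\theta)$ is a function $f_i(\theta_i)$, which we call the \emph{score} of arm $i$. A \emph{top set} at $\theta$ is a set of $K$ arms with the largest scores.

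\begin{assumption}[Singleton ranking]\label{as:top}
For every $\theta$, every top set at $\theta$ maximizes $r(\cdot\,;\theta)$ over $\mathcal I$.
\end{assumption}

Assumption~\ref{as:top} says that $\mathrm{Oracle}_+$ is exact. It is the only part of separability that we use. The separability condition of~\cite{source} requires, for every $\theta$, that
\begin{equation}\label{eq:sep}
r(S+i;\theta)>r(S+j;\theta)\qquad\text{for all }S\subseteq[m]\setminus\{i,j\}
\end{equation}
whenever $i$ lies in some super-arm optimal at $\theta$ and $j$ lies in none. If the optimum at $\theta$ is a unique $K$-set, the case $S=\emptyset$ gives Assumption~\ref{as:top} at $\theta$. When there are ties, \cite{source} also treats the output of $\mathrm{Oracle}_+$ as optimal, and Assumption~\ref{as:top} makes that convention explicit.

\section{Algorithm: Swap Testing + Auditing}

The algorithm, ST+A, uses evaluations to find how far each estimate could move before the current leader stops being optimal. It then uses plays to check that the true means lie within those distances. By rescaling $r$, we take $B=1$ in this section and in all proofs.

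\subsection{Level-based Estimator}

The inputs are $\eta\in(0,1]$ and $\beta\in(1,2]$. Define
\[
\eps_1=\frac{\eta}{100K},\qquad \eps_{h+1}=\frac{\eps_h^{\beta}}2,\qquad
n_h=\Big\lceil\frac{6}{\eps_h^2}\log\frac m{\eps_h}\Big\rceil,\qquad \gamma_h=\frac{\eps_h}{\eps_1}.
\]
Each arm $i$ has a \emph{level} $h_i$ and an estimate $\theta_i$, which is meant to be within $\eps_{h_i}$ of $\mu_i$. A \emph{run} begins by playing each $\{i\}$ for $n_1$ rounds, setting $\theta_i$ to the sample mean and $h_i=1$, and evaluating $f_i(\theta_i)$. To \emph{restart} is to forget everything and begin a new run. Levels are raised by the following routine, where $i\in S$.

\smallskip
\noindent\textsc{Refine}$(i,S)$: Play $S$ for $n_{h_i+1}$ rounds, and let $x$ be the mean outcome of arm $i$ in these rounds. If $|x-\theta_i|>2\eps_{h_i}$, restart. Otherwise set $\theta_i=x$, increase $h_i$ by one, and evaluate $f_i(\theta_i)$.
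\smallskip

The current scores are stored, so finding the top set at $\theta$ (with ties broken by index) takes no evaluations. Every evaluation is followed by an \emph{idle round}, in which an arbitrary super-arm is played and its outcomes are ignored. Hence there is at most one evaluation per round.

\subsection{Swap-based Arm Selection}

A run proceeds in stages $k=1,2,\dots$, with the initialization counted in stage 1. Stage $k$ has three steps.

\paragraph{Step 1: leader.} While the top set $S$ at $\theta$ contains an arm of level less than $k$, call \textsc{Refine}$(i,S)$ for an arm $i\in S$ of least level. Let $S_k$ be the top set when this loop ends, and let $s_k$ be an arm of $S_k$ with the smallest score.

\paragraph{Step 2: swaps.} Let $P_k=S_k$ if $K$ divides $k$, and $P_k=\{s_k\}$ otherwise. Write
\[
D(s,j)=r(S_k;\theta)-r(S_k-s+j;\theta)
\]
for the estimated gap of a swap at the current $\theta$. For each $j\notin S_k$:
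\begin{itemize}
\item[(a)] For each $s\in P_k$ in turn, while $D(s,j)<\gamma_{h_j}$ and $h_j<k$, call \textsc{Refine}$(j,S_k-s+j)$.
\item[(b)] Compute $D_j=\min_{s\in P_k}D(s,j)$ afresh, and let $V_j$ be a swap that attains it. Call $j$ \emph{resolved} if $D_j\ge\gamma_{h_j}$, and in that case set $\rho_j=(1+\eta/2)/(2D_j^2)$.
\end{itemize}
The stage is \emph{final} if $K$ divides $k$ and every $j\notin S_k$ is resolved.

\paragraph{Step 3: audit.} This step makes no evaluations and does not change $\theta$. Its counts and sample means refer only to plays made in the present step. For $u\ge n_k$, it uses the following routine.

\smallskip
\noindent\textsc{Audit}$(u)$: For each resolved $j$, bring the number of plays of $V_j$ up to $\lceil\rho_j(kn_1+\log(u/n_k))\rceil$. Restart if the mean outcome of $j$ in these plays differs from $\theta_j$ by more than $2\eps_1D_j$.
\smallskip

A non-final stage calls \textsc{Audit}$(n_{k+1})$ and moves on to stage $k+1$. A final stage does the following for $u=n_k,n_k+1,\dots$ without end. It brings the number of plays of $S_k$ up to $u$. It restarts if the mean outcome of some $i\in S_k$ in these plays differs from $\theta_i$ by more than $2\eps_k$. It then calls \textsc{Audit}$(u)$.

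\smallskip
The two choices of $P_k$ serve different purposes. Swapping out $s_k$ alone costs $O(m)$ evaluations, but it certifies optimality only up to an error of order $K\eps_k$. An exact certificate examines all $K(m-K)$ swaps, so the algorithm attempts one only in every $K$th stage.

\section{Main Results: Efficiency and Regret}

Throughout, $C$ denotes an absolute constant that may change between occurrences. Set $H=\max\{1,B/\Dmin\}$ and
\[
L(z)=1+\log_\beta\Big(1+\frac{\log(2z)}{\log(2K/\eta)}\Big),\qquad
\Lambda=\begin{cases}\min\{L(T),\,K+L(H)\}&\text{if the optimal super-arm is unique,}\\ L(T)&\text{otherwise.}\end{cases}
\]
For fixed $\beta$, we have $L(z)=O(\log\log z)$ as $z\to\infty$.

\paragraph{Efficiency.} We first bound the total number of evaluations.

\begin{lemma}\label{lem:eval}
Under Assumptions~\ref{as:lip} and~\ref{as:top}, ST+A satisfies $\E[N(T)]\le Cm\Lambda$ for all $T$. In particular, $\E[N(\infty)]\le Cm(K+L(H))$ if the optimal super-arm is unique.
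\end{lemma}

\paragraph{Regret analysis.} These few evaluations suffice for the following guarantee.

\begin{theorem}[Achievable regret]\label{thm:upper}
Under Assumptions~\ref{as:lip} and~\ref{as:top}, for every $T$, ST+A makes at most $Cm\Lambda$ expected evaluations in the first $T$ rounds and satisfies
\[
\Reg(T)\le(1+\eta)\beta\sum_{j\in\mathcal N}\frac{B^2}{2\Delta_j}\log T
+C\,m\Dmax\Big(\Lambda^2+\frac{L(H)}\eta\Big)\Big(\frac{KH}\eta\Big)^{2\beta}\log\frac{mKH}\eta .
\]
\end{theorem}

Compared with~\cite[Theorem~1]{source}, the coefficient of $\log T$ is smaller by a factor of at least $(4\log K+12)/((1+\eta)\beta)$. The additive term there contains a factor larger than $(BK^2/\Dmin)^{2K}$, whereas ours is polynomial. Our additive term is not smaller in every regime, since it multiplies $m$ by $H^{2\beta}$ rather than $H^2$. It is bounded in $T$ when the optimum is unique, and it grows as $(\log\log T)^2$ otherwise.

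The constant $1/2$ cannot be lowered, even when $r$ is known. Take $r(S;\theta)=B\sum_{i\in S}\theta_i$ and independent Bernoulli arms with $\mu_1>\dots>\mu_m$. By~\cite{anantharam}, any algorithm whose regret is $o(T^c)$ for all $c>0$ and all mean vectors satisfies $\liminf\Reg(T)/\log T\ge\sum_{j>K}\Delta_j/\mathrm{kl}(\mu_j,\mu_K)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. As all means approach $1/2$, the ratio of this sum to $\sum_{j>K}B^2/(2\Delta_j)$ tends to one.

\begin{proof}[Proof overview]
Let $\kappa$ be the first level with $\gamma_\kappa\le\Dmin/2$. From stage $\kappa$ on, a wrong conclusion survives the audit of stage $k$ with probability at most $n_k/(4n_{k+1})$. The cost of an error grows in proportion to $n_k$, so the expected costs form a geometric series. When the leader is optimal, accurate refinements beyond level $\kappa$ play only optimal sets. The audits cost about $\sum_j(2\Delta_j)^{-1}\log(n_{k+1}/n_k)$ per stage, and this sum telescopes. The full proofs are in Appendices~\ref{app:eval} and~\ref{app:upper}.
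\end{proof}

\paragraph{Lower bounds.} Let $m\ge8$ and $K\le m/2$. Let $\mathcal C$ be the class of instances with the following properties:
\begin{itemize}
\item the arms are independent and Bernoulli, the optimal super-arm is unique, and $\Dmin\le1$;
\item $r$ is defined on all subsets of $[m]$, is monotone in $S$, and takes values in $[0,4K]$;
\item $r$ satisfies~\eqref{eq:sep} and Assumptions~\ref{as:lip} and~\ref{as:top} with $B=1$.
\end{itemize}
These reward functions meet all the structural assumptions of~\cite{source}. We allow algorithms to be randomized, to evaluate arbitrary subsets at arbitrary vectors, and to make any finite number of evaluations per round. For $a\ge1$, call an algorithm \emph{$a$-consistent} if $\Reg(t)\le(m/\Dmin)^a\sqrt t$ for all $t$ and all instances in $\mathcal C$. This is much weaker than a bound of the form $\mathrm{poly}(m/\Dmin)(1+\log t)$.

\begin{theorem}[Necessary evaluations]\label{thm:lower}
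There is $c_a>0$, depending only on $a$, such that the following hold for every $a$-consistent algorithm.
\begin{itemize}
\item[(i)] For every $\Delta\in(0,1/4]$ and every integer $T\ge(m/\Delta)^{2a+4}$, some instance in $\mathcal C$ with $\Dmin=\Delta$ has
$\E[N(T)]\ge c_am\big(1+\log(1+\log_m(1/\Delta))\big)$.
\item[(ii)] Some instance in $\mathcal C$ with $\Dmin\ge1/4$ has $\E[N(\infty)]\ge c_amK$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $a$ be a sufficiently large constant and $\Delta\le1/4$. Among $a$-consistent algorithms, the optimal worst-case value of $\E[N(\infty)]$ over the instances in $\mathcal C$ with $\Dmin\ge\Delta$ is
\[
\Theta\Big(m\big(K+\log(1+\log_m(1/\Delta))\big)\Big).
\]
For $T\ge(4m)^{2a+4}$, the optimal worst-case value of $\E[N(T)]$ over $\mathcal C$ is $\Theta(m\log\log_mT)$. ST+A attains both.
\end{corollary}

\begin{proof}
Take $\eta=1/m$ and $\beta=2$. By Theorem~\ref{thm:upper}, ST+A is $a$-consistent once $a$ exceeds an absolute constant. Since $L(z)=O(1+\log(1+\log_mz))$, Lemma~\ref{lem:eval} gives the upper bounds. The first lower bound is the larger of the two in Theorem~\ref{thm:lower}. The second is part (i) with $\Delta=mT^{-1/(2a+4)}$.
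\end{proof}

\subsection*{Conclusions}
For separable black-box rewards and $K\le m/2$, we have determined up to constant factors the worst-case number of evaluations needed for logarithmic regret with polynomial overhead. Singletons and single swaps achieve this number, and larger pools cannot improve on it. The same algorithm removes the $\log K$ factor, the exponential term and the prior information on the gap from the guarantee of~\cite{source}.

\appendix

\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

We analyze a single run and account for restarts at the end. Let $\kappa$ be the least index with $\gamma_\kappa\le\Dmin/2$, and let $p_h=2m(\eps_h/m)^{12}$. The definitions give $\eps_h^2/2\le\eps_{h+1}\le\eps_h/2$ and $2K\eps_h=\eta\gamma_h/50$, as well as
\begin{equation}\label{eq:n}
2n_h\le n_{h+1}\le56\,\eps_h^{-2\beta}\log(m/\eps_h)\le\min\{n_1n_h^\beta,\ m\eps_h^{-6}\},\qquad 2p_hn_{h+1}\le4^{-h}.
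\end{equation}
We have $\eps_h\le\eps_1^{\beta^{h-1}}$, and $\eps_{\kappa-1}>\eps_1/(2H)$ if $\kappa>1$. Hence
\begin{equation}\label{eq:kappa}
\kappa\le L(H)+1,\qquad n_\kappa\le C(KH/\eta)^{2\beta}\log(mKH/\eta).
\end{equation}
Call level $h$ \emph{accurate} if every level-$h$ estimate computed in the run, including a rejected one, is within $\eps_h$ of its mean. There are at most $m$ such estimates, and each uses $n_h$ fresh samples. By Hoeffding's inequality, level $h$ is inaccurate with probability at most $p_h$. No level exceeds $k$ during stage $k$.

\paragraph{What swaps certify.}

\begin{lemma}\label{lem:swap}
Let $S$ be a top set at $\theta$, and let $s$ be an arm of $S$ with the smallest score.
\begin{itemize}
\item[(a)] Suppose that $\theta'$ agrees with $\theta$ on $S$, that $j\notin S$, and that $r(S-s+j;\theta')<r(S;\theta')$. Then $f_j(\theta'_j)<f_s(\theta_s)$.
\item[(b)] If $S$ has a strictly larger reward than each of its swaps at every point of the segment from $\theta$ to $\mu$, then $S$ is optimal.
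\end{itemize}
\end{lemma}

\begin{proof}
(a) The two rewards depend only on the coordinates in $S+j$, so we may assume that $\theta'$ differs from $\theta$ only at $j$. If $f_j(\theta_j')\ge f_s(\theta_s)$, then $S-s+j$ is a top set at $\theta'$. This contradicts Assumption~\ref{as:top}.

(b) The smallest score in $S$ minus the largest score outside $S$ is continuous along the segment and nonnegative at $\theta$. If it vanished at some point, then $S$ and one of its swaps would both be top sets there, and so would have equal rewards. It is therefore positive at $\mu$, and $S$ is a top set at $\mu$.
\end{proof}

Consider the end of Step 2 of stage $k$, and let $S_k^+$ be the top set at the current $\theta$. Step 2 does not change the estimates on $S_k$, and $D_j\le D(s_k,j)$. Thus Lemma~\ref{lem:swap}(a) and Assumption~\ref{as:lip} give
\begin{equation}\label{eq:out}
f_j(x)<f_{s_k}(\theta_{s_k})\qquad\text{for every resolved $j$ and every $x$ with }|x-\theta_j|<D_j.
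\end{equation}

Every unresolved $j\notin S_k$ has level $k$. Indeed, suppose that $h_j<k$. Then the loop for each $s\in P_k$ ended with $D(s,j)\ge\gamma_h$ at some level $h\le h_j$. If $h=h_j$, this value has not changed since. If $h<h_j$, the restart rule in \textsc{Refine} shows that $\theta_j$ has since moved by at most $\sum_{g\ge h}2\eps_g\le4\eps_h$, so $D(s,j)\ge\gamma_h-4\eps_h\ge\gamma_h/2\ge\gamma_{h_j}$. Hence $j$ is resolved.

By~\eqref{eq:out}, $S_k^+$ contains no resolved arm. It follows that \emph{all arms of $S_k^+$ have level $k$}.

At the start of Step 3, call the stage \emph{invalid} if either of the following holds:
\begin{itemize}
\item some resolved $j$ has $|\mu_j-\theta_j|\ge D_j-6K\eps_k$;
\item the stage is final and some $i\in S_k$ has $|\mu_i-\theta_i|>3\eps_k$.
\end{itemize}

\begin{lemma}\label{lem:audit}
Suppose that stage $k$ reaches Step 3.
\begin{itemize}
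\item[(a)] If $k\ge\kappa$, level $k$ is accurate and $S_k^+$ is suboptimal, then the stage is invalid.
\item[(b)] If the stage is final and $S_k$ is suboptimal, then the stage is invalid.
\item[(c)] Given the history at the start of Step 3, an invalid stage completes \textsc{Audit}$(u)$ without a restart with probability at most $\frac14(n_k/u)^{1+\eta/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that the stage is not invalid. Obtain $\theta'$ from $\theta$ by replacing $\theta_j$ with $\mu_j$ for each resolved $j$. By~\eqref{eq:out}, the resolved arms still score below all $K$ arms of $S_k$, so $S_k^+$ is a top set at $\theta'$. All other arms have level $k$, so $\|\theta'-\mu\|_\infty\le\eps_k$. Hence $\Delta(S_k^+)\le2K\eps_k<\Dmin$.

(b) Suppose that the stage is not invalid. At every point between $\theta$ and $\mu$, the reward of $S_k$ exceeds that of any swap $S_k-s+j$ by at least $D_j-6K\eps_k-|\mu_j-\theta_j|>0$. Now apply Lemma~\ref{lem:swap}(b).

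(c) Suppose first that a resolved arm $j$ makes the stage invalid. Note that $\eps_k\le\eps_{h_j}\le\eps_1D_j$. For the audit to pass, the sample mean of $j$ must deviate from $\mu_j$, in a fixed direction, by at least
\[
d=D_j-6K\eps_k-2\eps_1D_j\ge(1-0.08\eta)D_j .
\]
We have $2d^2\rho_j\ge(1-0.16\eta)(1+\eta/2)\ge1+\eta/4$. Hoeffding's inequality therefore bounds the probability by $e^{-kn_1}(n_k/u)^{1+\eta/4}$. If instead an arm $i\in S_k$ makes the stage invalid, the mean of $u$ samples must deviate by $\eps_k$ in a fixed direction. This has probability at most $e^{-2u\eps_k^2}\le e^{-2u/n_k}\le\frac14(n_k/u)^2$.
\end{proof}

\paragraph{Errors die out.} Call stage $k$ \emph{faulty} if it is begun and either $k\le\kappa$, or one of $S_{k-1}^+$, $S_k$, $S_k^+$ is defined and suboptimal. Let $q_k$ be the probability of this event.

Let $k\ge\kappa$, and suppose that levels $k$ and $k+1$ are accurate. Each of $S_{k+1}$ and $S_{k+1}^+$, at the time it is defined, is optimal at the current $\theta$. At that time its arms and those of $S_k^+$ have level $k$ or $k+1$. Its gap is therefore at most $\Delta(S_k^+)+2K\eps_k$, and $2K\eps_k<\Dmin$. So stage $k+1$ can be faulty only if $S_k^+$ is suboptimal. In that case stage $k$ was faulty, was invalid by Lemma~\ref{lem:audit}(a), and passed \textsc{Audit}$(n_{k+1})$. Being faulty and being invalid are both determined by the start of Step 3, so Lemma~\ref{lem:audit}(c) gives
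\[
q_{k+1}\le2p_k+q_k\,\frac{n_k}{4n_{k+1}} .
\]
By~\eqref{eq:n}, $q_{k+1}n_{k+1}\le4^{-k}+q_kn_k/4$. Induction for $k\ge\kappa$, together with $q_k\le1$ for $k<\kappa$, yields
\begin{equation}\label{eq:q}
q_kn_k\le2^{-|k-\kappa|}n_\kappa\qquad\text{for all }k.
\end{equation}
Let $J\ge\kappa$ be the least index such that all levels $h\ge J$ are accurate and no stage $k>J$ is faulty. It is finite almost surely by the Borel--Cantelli lemma. For $g>\kappa$ we have $\P(J=g)\le p_{g-1}+q_g$. Therefore
\begin{equation}\label{eq:J}
\P(J=g)\,n_g\le2\cdot2^{\kappa-g}n_\kappa,\qquad\E[n_J]\le3n_\kappa,\qquad\E[J^4]\le C\kappa^4 .
\end{equation}

\paragraph{Number of stages.} Let $k_T$ be the number of stages begun in the first $T$ rounds of the run. At least $n_k\ge(100K/\eta)^{\beta^{k-1}}$ rounds have passed when Step 1 of stage $k$ ends. Hence $k_T\le L(T)+1$.

Suppose that the optimum is unique and that a stage $k>J$ reaches Step 3. Then $S_k$ is the optimum. An unresolved $j\notin S_k$ would have level $k$, and hence $D_j\ge\Dmin-2K\eps_k\ge\gamma_k$, a contradiction. So such a stage is final whenever $K$ divides $k$, and $k_T\le J+K$. With or without uniqueness, we conclude that
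\begin{equation}\label{eq:kT}
\E[k_T^4]\le C\Lambda^4 .
\end{equation}

\paragraph{Evaluations in one run.} The first $k$ stages evaluate at most $mk$ scores. They re-evaluate a swap after a refinement at most $mk$ times. Apart from these, stage $g$ makes at most $1+2m|P_g|$ evaluations, and $\sum_{g\le k}|P_g|\le2k$. A run therefore makes at most $7mk_T$ evaluations in its first $T$ rounds.

\paragraph{Restarts.} We use the maximal form of Hoeffding's inequality. For i.i.d.\ samples in $[0,1]$, the probability that the running mean deviates from its expectation by more than $y$ at some $n\ge n_0$ is at most $2e^{-2n_0y^2}$. This follows from Ville's inequality for the supermartingales $\exp(\pm4yM_n-2y^2n)$, where $M_n$ is the centered sum.

If all levels are accurate, \textsc{Refine} never restarts. A restart in an audit of stage $k$ then needs a deviation of more than $\eps_1D_j$ after at least $kn_1/(2D_j^2)$ samples. For each $j$ this has probability at most $2(\eps_1/m)^{6k}$. A restart caused by an arm of $S_k$ in the final stage needs a deviation of more than $\eps_k$ after at least $n_k$ samples, which has probability at most $p_1$ in total. So a run ends in a restart with probability at most
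\[
\sum_hp_h+\sum_k2m(\eps_1/m)^{6k}+p_1\le\eta/5 .
\]
Runs are independent and identically distributed. The expected number of evaluations in the first $T$ rounds is thus at most $(1-\eta/5)^{-1}$ times that in the first $T$ rounds of one run. The same holds for the regret. Together with~\eqref{eq:kT}, this proves Lemma~\ref{lem:eval}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We split the expected regret in the first $T$ rounds of one run into three parts. The part $A_1$ comes from estimation and idle rounds, $A_2$ from Step 3 when $S_k$ is suboptimal, and $A_3$ from Step 3 when $S_k$ is optimal.

\paragraph{Upper-bounding $A_1$.} There are at most $7mk_T$ idle rounds. Computing the estimates of levels up to $J$ takes at most $m\sum_{h\le J}n_h\le2mn_J$ rounds. We claim that a refinement from a level $h\ge J$ plays an optimal set. It takes place in a stage $k>h\ge J$, which is not faulty.
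\begin{itemize}
\item In Step 1, the set played is optimal at $\theta$, and all of its arms have level at least $h$. The set $S_{k-1}^+$ is optimal, and its arms have level at least $k-1\ge h$. So the set played has gap at most $2K\eps_h<\Dmin$.
\item In Step 2, $S_k$ is optimal and $D(s,j)<\gamma_h$. So the set played has gap less than $\gamma_h+2K\eps_h<\Dmin$.
\end{itemize}
By~\eqref{eq:J} and~\eqref{eq:kT}, $A_1\le Cm\Dmax(\Lambda+n_\kappa)$.

\paragraph{Upper-bounding $A_2$.} In stage $k$, every resolved arm has $\rho_j\le\gamma_k^{-2}$. Hence $\rho_jn_1\le2n_k$ and, by~\eqref{eq:n}, $\rho_j\log n_{k+1}\le n_k$. A non-final Step 3 therefore lasts at most $4kmn_k$ rounds.

A final Step 3 that ends at index $u$ lasts at most $u+m(2kn_k+u+1)$ rounds, because $\rho_j\log(u/n_k)\le u$. If $S_k$ is suboptimal, parts (b) and (c) of Lemma~\ref{lem:audit} bound the conditional expectation of the last index by
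\[
n_k+\sum_{u\ge n_k}\tfrac14(n_k/u)^{1+\eta/4}\le3n_k/\eta .
\]
A stage with suboptimal $S_k$ is faulty, so~\eqref{eq:q} gives
\[
A_2\le\frac{Cm\Dmax}\eta\sum_kkq_kn_k\le\frac{Cm\Dmax\,\kappa\, n_\kappa}\eta .
\]

\paragraph{Upper-bounding $A_3$.} When $S_k$ is optimal, only the suboptimal sets $V_j$ incur regret. For each of them, $j\in\mathcal N$ and $\Delta(V_j)\ge\Delta_j$. If levels $h_j$ and $k$ are both accurate, then
\[
\Delta(V_j)\le D_j+2K\eps_{h_j}\le(1+\eta/50)D_j .
\]
If instead a level $g\in\{h_j,k\}$ is inaccurate, then $D_j\ge\gamma_{h_j}$ gives $\Delta(V_j)\le D_j+2K\le D_j/\eps_{h_j}\le D_j/\eps_g$. In both cases,
\[
\rho_j\Delta(V_j)=\frac{1+\eta/2}{2\Delta(V_j)}\Big(\frac{\Delta(V_j)}{D_j}\Big)^2\le\frac Z{2\Delta_j},\qquad
Z:=1+0.57\eta+2\sum_g\frac{\mathbf 1\{\text{level $g$ is inaccurate}\}}{\eps_g^{2}} .
\]
Since $p_g\le\eps_g^{12}$, we have $\E[Z]\le1+0.6\eta$. Minkowski's inequality gives $\E[Z^2]\le C$.

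For each stage $k$ that begins an audit within the first $T$ rounds, let $u_k$ be the argument of the last such audit. Let $\bar k$ be the last of these stages. Then $u_k=n_{k+1}$ for $k<\bar k$, so $\sum_k\log(u_k/n_k)=\log(u_{\bar k}/n_1)$. If stage $\bar k$ is final, then $u_{\bar k}\le T$. Otherwise~\eqref{eq:n} gives $u_{\bar k}/n_1\le n_{\bar k}^\beta\le T^\beta$. The sum is thus at most $\beta\log T$.

Put $c=\sum_{j\in\mathcal N}1/(2\Delta_j)$. Allowing one extra play per arm and stage for rounding, we obtain
\[
A_3\le\E\big[Zc\,(\beta\log T+n_1k_T^2)+mk_T\Dmax\big].
\]
Here $cn_1\le m\Dmax n_1/(2\Dmin^2)\le m\Dmax n_\kappa$. By the Cauchy--Schwarz inequality and~\eqref{eq:kT}, $\E[Zk_T^2]\le C\Lambda^2$. Hence
\[
A_3\le(1+0.6\eta)\beta c\log T+Cm\Dmax\Lambda^2n_\kappa .
\]

Finally, add the three bounds and multiply by $(1-\eta/5)^{-1}$ to account for restarts. Since $(1+0.6\eta)/(1-\eta/5)\le1+\eta$, the theorem follows from~\eqref{eq:kappa} and Lemma~\ref{lem:eval}. \qed

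\section{Proof of Theorem~\ref{thm:lower}}

Let $n=m-K\ge4$. In both parts we draw a random \emph{base instance}, in which $\mu$ is uniform on $[1/4,3/4]^m$ and independent of $r$. It suffices to bound the number of evaluations on average over this instance. Define
\[
w_1=\tfrac14,\qquad z_\ell=m/w_\ell,\qquad w_{\ell+1}=z_\ell^{-(2a+8)},\qquad t_\ell=\lceil z_\ell^{2a+4}\rceil,\qquad I_{i,\ell}=[\mu_i-3w_\ell,\ \mu_i+3w_\ell].
\]
Note that $z_\ell\ge32$. We say that a set \emph{wins at scale $\ell$} if it is played in more than half of the first $t_\ell$ rounds.

\begin{lemma}\label{lem:scale}
\begin{itemize}
\item[(a)] On an instance in $\mathcal C$ with $\Dmin\ge w_\ell$, the optimal set wins at scale $\ell$ with probability at least $7/8$.
\item[(b)] Fix an arm $i$ and $Q\le z_\ell^2$. On a base instance, with probability at least $31/32$, none of the first $Q$ evaluations both is made by round $t_\ell$ and has $\theta_i\in I_{i,\ell+1}$.
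\end{itemize}
\end{lemma}

\begin{proof}
(a) The expected number of suboptimal rounds up to $t_\ell$ is at most $z_\ell^{a+1}\sqrt{t_\ell}\le t_\ell/z_\ell$. Apply Markov's inequality.

(b) Condition on $r$, on the algorithm's random seed, and on the outcomes of the other arms. The evaluations made by round $t=t_\ell$ are then determined by $x=(X_i(1),\dots,X_i(t))$. For each $x$, they hit $I_{i,\ell+1}$ only if $\mu_i$ lies in a fixed set of measure at most $6Qw_{\ell+1}$. The density of $\mu_i$ is $2$, so the probability of a hit is at most
\[
12Qw_{\ell+1}\sum_{x\in\{0,1\}^t}\max_pp^{|x|}(1-p)^{t-|x|}\le12Qw_{\ell+1}(t+1)\le\frac{24}{z_\ell^2}\le\frac1{32}.\qedhere
\]
\end{proof}

\subsection{Part (i)}

The plan is to let any arm hide a narrow peak of its score around its own mean, at any scale $w_\ell$. Pooled values are masked so that each evaluation inspects at most two arm--scale pairs, in an amortized sense.

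Let $\ell^*$ be the largest $\ell$ with $w_\ell\ge\Delta$, so that $t_{\ell^*}\le T$. We have $\log z_{\ell+1}\le(2a+9)\log z_\ell$ and $m/\Delta<z_{\ell^*+1}$. Hence $1+\log_m(1/\Delta)\le2(2a+9)^{\ell^*}$, and it suffices to prove
\begin{equation}\label{eq:goal}
\E[N(T)]\ge Q/16,\qquad\text{where } Q=n\ell^* .
\end{equation}

\paragraph{Profiles.} Label the arms as $1,\dots,n$, a reference arm $0$, and a set $F$ of $K-1$ filler arms. Draw $\xi$ uniformly from $[0,\Delta)$ and consider the grid $\xi+\Delta\mathbb Z$. The cells $[\xi+(c-2)\Delta,\ \xi+(c-1)\Delta)$ for $c=1,\dots,\Gamma$ cover $[0,1]$, where $\Gamma=\lceil1/\Delta\rceil+2$.

Each non-filler arm has a profile $g_i$, and $g_0\equiv0$. In the base instance, $g_i\equiv-\Delta$ for all $i\in[n]$. For $s\in[n]$ and $\ell\le\ell^*$, the \emph{alternative} $(s,\ell)$ changes only $g_s$, to
\[
g_s(x)=\max\{-\Delta,\ \min\{x-x_-,\ x_+-x\}\}.
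\]
Here $x_-$ is the largest grid point that is at most $\mu_s-w_\ell$, and $x_+$ is the smallest that is at least $\mu_s+w_\ell$. Then $g_s(\mu_s)\ge w_\ell$, $|g_s|\le1/2$, and $g_s=-\Delta$ outside $I_{s,\ell}$. In all these instances, each $g_i$ with $i\in[n]$ has a constant sign $\sigma_i(c)\in\{\pm1\}$ on the interior of cell $c$. We set $\sigma_i(0)=0$.

\paragraph{Masking.} Let $\delta=1/(64Q)$ and $\lambda=\delta/4$. For every string $v$ over $\{0,\dots,\Gamma\}$ of length less than $n$, draw an independent $U_v$ uniformly from $[0,1]$. For $y\in\{0,\dots,\Gamma\}^n$, put
\[
\Phi(y)=\sum_{i=1}^n\lambda^i\big(U_{y_1\dots y_{i-1}}+\delta\sigma_i(y_i)\big).
\]
Then $|\Phi|\le1$. Changing $y_i$ from $0$ to $c$ changes $\Phi$ by $\lambda^i\delta\sigma_i(c)$ plus a term of absolute value at most $2\lambda^{i+1}<\lambda^i\delta$. The change therefore has sign $\sigma_i(c)$.

To obtain a continuous function, let $\omega=\Delta/(64nQ\Gamma^{nQ})$ and $\psi(x)=\min\{1,\operatorname{dist}(x,\text{grid})/\omega\}$. Given $A\subseteq[n]$ and $\theta$, let $Y$ have independent coordinates. For $i\in A$, the coordinate $Y_i$ is the cell of $\theta_i$ with probability $\psi(\theta_i)$ and is $0$ otherwise. For $i\notin A$, it is $0$. Define
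\[
\phi(A;\theta)=\E_Y[\Phi(Y)]+\sum_{i\in A}(1-\psi(\theta_i))\,g_i(\theta_i).
\]
This function depends only on the coordinates in $A$, is $(4/\omega)$-Lipschitz in each of them, and satisfies $|\phi|\le m$. For $i\notin A$,
\begin{equation}\label{eq:sign}
\operatorname{sign}\big(\phi(A+i;\theta)-\phi(A;\theta)\big)=\operatorname{sign}g_i(\theta_i).
\end{equation}
Indeed, at a grid point the difference equals $g_i(\theta_i)$. Elsewhere it is a convex combination of $g_i(\theta_i)$ and a number of the same sign.

\paragraph{The reward.} Let $r(S;\theta)=4|S\cap F|+G(S\setminus F;\theta)$, where $G(\emptyset;\theta)=0$, $G(\{i\};\theta)=1+g_i(\theta_i)$, and
\[
G(A;\theta)=2+\frac{|A|}m+\frac\omega{8m^2}\,\phi(A\setminus\{0\};\theta)\qquad\text{for }|A|\ge2 .
\]
The last term is at most $1/(8m)$ in absolute value. Hence $0\le G\le25/8$, and $r$ is monotone, $1$-Lipschitz and $[0,4K]$-valued. At any $\theta$, the optimal sets and the top sets are both exactly the sets $F+i$ in which $i$ maximizes $g_i(\theta_i)$.

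We check~\eqref{eq:sep} for an optimal arm $i$ and a non-optimal arm $j$. It is clear if $i\in F$. Otherwise $g_i(\theta_i)>g_j(\theta_j)$, which settles the case $S\subseteq F$. Since $g_0=0$ and at most one profile is ever positive, we also have $g_i(\theta_i)\ge0\ge g_j(\theta_j)$. The remaining case now follows from~\eqref{eq:sign}, because adding arm $0$ leaves $\phi$ unchanged.

All these instances thus lie in $\mathcal C$. The base instance has $\Dmin=\Delta$. The alternative $(s,\ell)$ has optimum $F+s$ and $\Dmin\ge w_\ell$.

\paragraph{Evaluations near the grid.} Call an evaluation \emph{regular} if $\psi(\theta_i)=1$ for all $i\in[n]$. On the base instance, condition on all randomness except $\xi$. The answer to a given regular evaluation is one of at most $\Gamma^n$ numbers that do not depend on $\xi$. If one of the first $Q$ evaluations is irregular, the first such evaluation therefore belongs to a list of at most $Q\Gamma^{nQ}$ queries that does not depend on $\xi$. Each query on the list is irregular with probability at most $2n\omega/\Delta$. So the first $Q$ evaluations are all regular with probability at least $31/32$.

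\paragraph{Marks.} On the base instance, consider those of the first $Q$ evaluations that are made by round $T$. An evaluation with $|S\setminus F|\ge2$ defines a string $y$, where $y_i$ is the cell of $\theta_i$ if $i\in S$ and is $0$ otherwise. If the evaluation is regular, then $\phi=\Phi(y)$. Insert these strings one by one into a prefix tree. We record two kinds of \emph{marks}.
\begin{itemize}
\item An evaluation with $S\setminus F=\{s\}$ and $s\in[n]$ gives the mark $(s,\theta_s)$.
\item Once a node at depth $s-1$ has at least two children, each of its outgoing edges with a nonzero label gives one mark $(s,x)$. Here $x$ is the value of $\theta_s$ in the evaluation that created the edge.
\end{itemize}
A tree with $b$ leaves has at most $2(b-1)$ edges leaving nodes with two or more children. There are therefore at most $2N(T)$ marks.

\paragraph{Coupling.} Run the algorithm on the base instance and on the alternative $(s,\ell)$, with the same $\mu$, $\xi$, outcomes and seed. Sample each $U_v$ only when it is first needed. For $|v|\ne s-1$, use the same value in both executions. When a node $v$ at depth $s-1$ is first reached, along with its child $c$, couple the two copies of $U_v$ so that $U_v+\delta\sigma_s(c)$ agrees in the two executions. The two shifts differ by at most $2\delta$, so this fails with probability at most $2\delta$. Over $Q$ evaluations the failure probability is at most $1/32$.

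Suppose that these couplings succeed and the evaluations are regular. The answers can then first differ in only two ways. One is an evaluation with $S\setminus F=\{s\}$ and $\theta_s\in I_{s,\ell}$. The other is that a node at depth $s-1$ has two children, exactly one of which is a cell between $x_-$ and $x_+$. In either case there is a mark $(s,x)$ with $x\in I_{s,\ell}$.

\paragraph{Counting.} If $\P(N(T)>Q)\ge1/8$ on the base instance, then~\eqref{eq:goal} holds, so assume otherwise. Fix $\ell$ with $\ell^*/2\le\ell\le\ell^*$, and note that $Q\le2m\ell\le z_\ell$. Let $\pi_s$ be the probability that $F+s$ wins at scale $\ell$ on the base instance, so that $\sum_s\pi_s\le1$.

By Lemma~\ref{lem:scale}(a) and the coupling, a mark $(s,x)$ with $x\in I_{s,\ell}$ exists by round $t_\ell$ with probability at least $\frac78-\pi_s-\frac18-\frac2{32}$. By Lemma~\ref{lem:scale}(b), a mark $(s,x)$ with $x\in I_{s,\ell}\setminus I_{s,\ell+1}$ exists with probability at least $\frac{21}{32}-\pi_s$. Each mark has this property for at most one pair $(s,\ell)$. Summing over $s$ and $\ell$ gives
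\[
2\,\E[N(T)]\ge\frac{\ell^*}2\Big(\frac{21n}{32}-1\Big)\ge\frac{n\ell^*}8 ,
\]
which is~\eqref{eq:goal}. \qed

\subsection{Part (ii)}

For $K=1$, the claim follows from part (i) with $\Delta=1/4$. Let $K\ge2$, and set $Q=Kn$, $\nu=w_{64Q+1}/(3m)$ and $S^0=[K]$. We use rewards of the form
\[
r(S;\theta)=2\min\{|S|,K+1\}+\nu\sum_{i\in S}v_i(\theta_i)+b(S;\theta).
\]
In the base instance, $v_i\equiv3$ on $S^0$ and $v_i\equiv0$ elsewhere. The bonus $b$ is $1/2$ on $S^0$ and zero on all other sets.

For $s\in S^0$, $j\notin S^0$ and $2\le\ell\le64Q+1$, write $S^1=S^0-s+j$ and $\tau_i(x)=\max\{0,\,1-|x-\mu_i|/(3w_\ell)\}$. The alternative $(s,j,\ell)$ makes only the following changes:
\[
v_s=3-2\tau_s,\qquad v_j=2\tau_j,\qquad
b(S^0;\theta)=\tfrac12+w_\ell(v_s(\theta_s)-3),\qquad b(S^1;\theta)=\tfrac12+w_\ell(v_j(\theta_j)-3).
\]

\paragraph{These instances lie in $\mathcal C$.} The two bonuses lie in $[1/4,1/2]$. So $r$ is monotone and takes values in $[0,2K+3]\subseteq[0,4K]$. Its Lipschitz constant is at most $2(w_\ell+\nu)/(3w_\ell)\le1$.

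In the base instance, $S^0$ is the only top set and the only optimum, \eqref{eq:sep} is immediate, and $\Dmin=1/2+3\nu$.

In an alternative, the top sets and the optimal sets at $\theta$ coincide. They are $S^0$ if $v_s>v_j$, $S^1$ if $v_s<v_j$, and both if $v_s=v_j$. An optimal arm $i$ and a non-optimal arm $i'$ always have $v_i>v_{i'}$. So~\eqref{eq:sep} follows once $b(S+i;\theta)\ge b(S+i';\theta)$. If the right side is positive, then $S+i'$ is the worse of $S^0$ and $S^1$. In that case $S+i$ is the better one, and it has the larger bonus. At $\mu$, the optimum is $S^1$ and $\Dmin=w_\ell+\nu$.

\paragraph{An alternative that goes unnoticed.} Suppose that $\E[N(\infty)]<Q/32$ on the base instance. Then $\P(N(\infty)>Q)<1/32$. Moreover, one of the $Q$ swaps $S^1=S^0-s+j$ is evaluated with probability less than $1/32$. Fix this swap.

Each evaluation satisfies $\theta_s\in I_{s,\ell}\setminus I_{s,\ell+1}$ or $\theta_j\in I_{j,\ell}\setminus I_{j,\ell+1}$ for at most two values of $\ell$. Among the $64Q$ scales there is thus an $\ell$ for which this happens in the first $Q$ evaluations with probability at most $1/32$. Since $Q\le z_\ell^2$, we may apply Lemma~\ref{lem:scale}(b) to $s$ and to $j$. With probability at least $1-5/32$, no evaluation up to round $t_\ell$ then has $S=S^1$, $\theta_s\in I_{s,\ell}$ or $\theta_j\in I_{j,\ell}$.

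On this event, the executions on the base instance and on the alternative $(s,j,\ell)$ coincide up to round $t_\ell$. By Lemma~\ref{lem:scale}(a), $S^0$ wins at scale $\ell$ in the first execution and $S^1$ wins in the second, each with probability at least $7/8$. Since $\frac5{32}+\frac18+\frac18<1$, this is a contradiction. Hence $\E[N(\infty)]\ge K(m-K)/32\ge mK/64$. \qed

\end{document}
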